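\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Limits of Stability and Efficiency for Uniform Structures in
Information Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Zhang--Marbach model of an information community, members divide
their time between producing and consuming content. A follower graph is
stable and efficient if some pure Nash equilibrium maximizes its social
welfare. Let $k$ be the ratio of the consumption rate to the production
rate, let $r_c$ and $r_p$ be the corresponding rewards, and let
$\theta=kr_c/r_p$. Zhang and Marbach showed that a uniform structure, in
which everyone follows $d$ others and has $d$ followers, is stable and
efficient when $d\le\theta+1$. We determine how far this result can be
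improved. For rational $k$, a stable and efficient uniform structure of
degree $d>\theta+1$ exists exactly when $k$ is an integer and
$k\le d\le k+\theta$. At each of these degrees other than $d=k$,
recognizing such structures is NP-hard, even with a constant gap in
welfare. For $k\ge2$ and every degree, we also find the best consumption per
member that a uniform structure can sustain in equilibrium, to within the
output of one producer. It never exceeds a fraction $(r_p+r_c)/(2r_p+r_c)$
of the consumption capacity, and this fraction is attained when $k$ and
$\theta$ are integers.
\end{abstract}

\section{Introduction}

In many online communities, some members write and the others read. One
explanation is that the members occupy unequal positions: those with a
large audience have a reason to write, and the others do not. Zhang and
Marbach~\cite{zm} made this explanation precise with a game in which time
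spent on production is lost for consumption, and members are rewarded both
for reading and for being read. They call a structure stable and efficient
if it has a Nash equilibrium that maximizes the social welfare. Their case
for a small core of celebrities rests in part on a comparison with the
\emph{uniform structure}, in which all members have the same number of links.

For the uniform structure, they test the profile in which everybody
produces the same amount. This profile is always efficient, but it is
stable only at low degree, because a large audience tempts each member to
produce too much. Members with equal numbers of links need not behave
equally, however. It therefore remains to ask at which degrees a uniform
structure can be stable and efficient, and how much welfare its equilibria
can reach.

Our starting point is that a full-time producer reads nothing, and so is
worthless as a follower. Suppose that the producers are placed so that they
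supply every other member and also fill part of that member's audience.
Then the readers are satisfied and have little to gain from writing. Such
placements are codes in the follower graph. They are stable at degrees where
equal sharing is not, and at high degree no equilibrium does better than the
best code parameters allow.

In this paper, we prove four results about pure equilibria on directed
uniform structures. First, for rational rates, we list the degrees at which
a stable and efficient structure exists. Besides the known range there can
be a second range, separated from the first by a gap. Second, recognizing
the stable and efficient structures is NP-hard throughout the new range,
apart from one degree where the answer is bipartiteness. Third, we prove a
ceiling on equilibrium welfare for all degrees $d\ge2+r_c/r_p$, and show
that above this degree only codes attain it. Fourth, when consuming is at
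least twice as fast as producing, we determine the best equilibrium welfare
at every degree up to a bounded error per member.

\section{Related Works}

The closest work is~\cite{zm}. We use its model, its formula for the maximum
welfare of a uniform structure, and its threshold for equal sharing, which
is Case~1 of our Theorem~\ref{thm-range}. We do not know of an earlier
determination of the stability range or the best equilibrium welfare of
these structures when unequal strategies are allowed. Other models address
the choice of communities~\cite{marbach}, the emergence of a small informed
core~\cite{gg}, and the exchange of attention between users~\cite{fh}.

Specialization among identical agents is familiar from public goods games
on networks. Bramoull\'e and Kranton~\cite{bk} relate specialized
equilibria to maximal independent sets, and the role of negative eigenvalues
is developed in~\cite{bkd}. Ramachandran and Chaintreau~\cite{rc} obtain
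specialization on symmetric graphs in a model of information sharing.
Papadimitriou and Peng~\cite{pp} prove a complexity dichotomy for the
existence of pure equilibria in directed public goods games. In these games
an agent's payoff depends on the agents that supply her. In the present game
it also depends on the spare attention of her audience, which is the source
of our thresholds.

On undirected graphs, the codes that we use are known as $(0,s)$-regular
sets, a special case of perfect $2$-colourings. Their connection with the
eigenvalue $-s$ is classical~\cite{cardoso,potapov}. Several existence
problems for such sets in regular graphs are NP-complete~\cite{krat}. These
include the case of degree $s+1$, which is efficient edge
domination~\cite{ccds}; the use of triangles to express a choice among three
comes from that problem. Hardness of finding a code does not by itself settle
our question, since an efficient equilibrium may use part-time producers.
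Our reduction has to exclude these through the members' incentives.

\section{Model}

We restate the game of~\cite{zm} in normalized form, and then define the
structures and profiles used in the analysis.

\subsection{General Configuration}

There are $n$ members. We write $i\to j$ if $j$ follows $i$, and call $i$
the tail of this link. Let $F(j)$ be the set of members that $j$ follows,
and let $A(i)$ be the set of followers of $i$. Member $i$ spends a portion
$\alpha_i\in[0,1]$ of a time slot on production and the rest on consumption.
She is a \emph{full-time producer} if $\alpha_i=1$ and a \emph{lurker} if
$\alpha_i=0$.

A whole slot suffices to produce $N_p$ items or to consume $N_c$ items. Each
consumption pays $r_c$ to the consumer and $r_p$ to the producer. These four
constants are positive, and we put
\begin{equation}
 k=\frac{N_c}{N_p},\qquad \theta=\frac{N_cr_c}{N_pr_p}.
\end{equation}
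We measure content in units of $N_p$ items. The supply, demand and
consumption of member $j$ are then
\begin{equation}
 S_j=\sum_{i\in F(j)}\alpha_i,\qquad D_j=k(1-\alpha_j),\qquad
 C_j=\min(S_j,D_j).
\end{equation}
She is \emph{under-supplied}, \emph{balanced} or \emph{over-supplied} when
$S_j$ is less than, equal to or greater than $D_j$. She picks items uniformly
at random, so she consumes each available item with probability
$q_j=C_j/S_j$. We set $q_j=0$ if $S_j=0$. The reward of member $i$, divided
by $N_pr_p$, is
\begin{equation}
 u_i=\alpha_i\sum_{j\in A(i)}q_j+\frac{\theta}{k}\,C_i .
\end{equation}
The social welfare is $G=nN_p(r_p+r_c)\,w$, where $w=\frac1n\sum_jC_j$. We
state all results in terms of $w$, the consumption per member. Its capacity
is $k$.

\subsection{The Uniform Community Structure}

A \emph{uniform structure of degree $d\ge1$} is a directed graph, without
loops or repeated links, in which $|F(i)|=|A(i)|=d$ for all $i$. Two members
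may follow each other. In the notation of~\cite{zm}, $d=\eta n$. On every
such structure the maximum of $w$ is $dk/(d+k)$, and it is reached by the
\emph{equal-sharing profile} $\alpha_i=k/(d+k)$.

\subsection{Codes}

For an integer $1\le s\le d$, a set $P$ of members is an \emph{$s$-code} if
no link joins two members of $P$, and every member outside $P$ follows
exactly $s$ members of $P$ and is followed by exactly $s$ members of $P$. In
the \emph{code profile}, the members of $P$ are full-time producers and all
others are lurkers.

The basic example is the \emph{block} $B(d,s)$. It consists of a set $P$ of
$s$ members and a set $Z=\mathbb Z_d$ of $d$ members. Each member of $P$ and
each member of $Z$ follow each other, and $z\in Z$ also follows
$z+s,\dots,z+d-1$. The block is uniform of degree $d$, and $P$ is an
$s$-code. Copies of a block give arbitrarily large examples. They can be made
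connected by redirecting the same link in each copy to the next copy,
cyclically.

Codes also occur when all positions in the graph are alike. Take the words
in $\mathbb Z_m^s$, and link two words in both directions if they differ in
one place. The words whose digits sum to zero form an $s$-code.

\subsection{Summary of the model}

A uniform structure and the two numbers $k$ and $\theta$ determine the game.
An equilibrium always means a pure Nash equilibrium. A profile is
\emph{efficient} if $w=dk/(d+k)$, and the structure is \emph{stable and
efficient} if it has an efficient equilibrium.

\section{Analysis}

Section~\ref{sec-range} asks when the maximum welfare can be reached in
equilibrium. Section~\ref{sec-welfare} asks how much can be reached at an
arbitrary degree.

\subsection{Analysis of the Stability Range}\label{sec-range}

Our first theorem sorts the parameters into four cases.

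\begin{theorem}\label{thm-range}
Let $k$ be rational, and consider the uniform structures of degree $d$.

Case 1 (Zhang and Marbach): if $d\le\theta+1$, then \textbf{all} of them are
stable and efficient.

Case 2: if $d>\theta+1$, and either $k$ is not an integer or
$d\notin[k,k+\theta]$, then \textbf{none} of them is stable and efficient.

Case 3: if $d=k>\theta+1$, then exactly the \textbf{bipartite} ones are
stable and efficient.

Case 4: if $k$ is an integer and
\begin{equation}\label{window}
 \max(k,\theta+1)<d\le k+\theta,
\end{equation}
then \textbf{some but not all} of them are stable and efficient. Every one
that has a $k$-code is stable and efficient.
\end{theorem}

Appendix~\ref{app-range} contains the proof. For integer $k$, the bound on
the degree thus improves from $\theta+1$ to $\theta+k$, and no further.
Cases 1--3 come with a simple test. The next theorem shows that, unless
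$\mathrm P=\mathrm{NP}$, there is no polynomial-time test anywhere in Case~4.

\begin{theorem}\label{thm-hard}
Fix integers $k,d$ and a number $\theta>0$ that satisfy~\eqref{window}.
There is an $\varepsilon>0$ such that, given a uniform structure of degree
$d$, it is NP-hard to distinguish between the following two situations.
\begin{enumerate}
\item The structure is stable and efficient.
\item Every equilibrium has $w\le dk/(d+k)-\varepsilon$.
\end{enumerate}
\end{theorem}

The reduction is in Appendix~\ref{app-hard}. We note there that the best
equilibrium welfare remains hard to approximate when $k$ is lowered slightly
from its integer value.

\subsection{Analysis of the Equilibrium Welfare}\label{sec-welfare}

As the degree grows, the maximum welfare $dk/(d+k)$ tends to the full
capacity $k$. Equilibrium welfare stops well short of it.

\begin{theorem}\label{thm-ceiling}
If $d\ge2+r_c/r_p$, then every equilibrium of every uniform structure of
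degree $d$ satisfies
\begin{equation}\label{ceiling}
 w\le\frac{k(k+\theta)}{2k+\theta}=k\cdot\frac{r_p+r_c}{2r_p+r_c}.
\end{equation}
If $d>2+r_c/r_p$, the equilibria that attain this bound are exactly the
profiles of $s$-codes with $s=dk/(k+\theta)\ge k$.
\end{theorem}

This is proved in Appendix~\ref{app-ceiling}. In particular, for integers
$k\ge2$ and $\theta$, the block $B(k+\theta,k)$ attains the ceiling. Our last
theorem covers all degrees and needs no integrality assumption.

\begin{theorem}\label{thm-phase}
Let $k\ge2$. Let $w^*(d)$ be the supremum of $w$ over all equilibria of all
uniform structures of degree $d$, with any number of members. Define
\begin{equation}
 f(d)=\begin{cases}
 \dfrac{dk}{d+k} & \text{if } d\le\theta \text{ or } k\le d\le k+\theta,\\[2ex]
 \dfrac{d^2k}{(2d-\theta)(k+\theta)} & \text{if } \theta<d<(k+\theta)/2,\\[2ex]
 \dfrac d2 & \text{if } (k+\theta)/2\le d<k,\\[2ex]
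 \dfrac{k(k+\theta)}{2k+\theta} & \text{if } d>k+\theta.
 \end{cases}
\end{equation}
Then $|w^*(d)-f(d)|\le1$ for every $d$. If $d\ge k$, then
$f(d)-\frac14\le w^*(d)\le f(d)$. The lower bounds are achieved on blocks.
\end{theorem}

Appendix~\ref{app-phase} gives the proof. Since $f(d)\ge\min(d,k)/2$, the
relative error is at most $2/\min(d,k)$.

\section{Discussions}

Suppose that writing an item takes twenty times as long as reading one, and
that $r_p=10r_c$. Then $k=20$ and $\theta=2$. Equal sharing is stable up to
degree $3$, where it gives $w\approx2.6$. No uniform structure of degree $4$
to $19$ is stable and efficient. At degree $20$ the bipartite ones are, and
at degrees $21$ and $22$ the question is NP-hard. A $20$-code at degree $22$
gives $w\approx10.5$, and no equilibrium of any uniform structure gives
more. In general, equal sharing yields $w<\theta+1$ in its stable range,
whereas a $k$-code yields $w\ge k/2$. The improvement is therefore unbounded
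as $k$ grows with $\theta$ fixed.

The results also measure the value of celebrities. If $\lceil k\rceil$
full-time producers follow nobody and all other members are lurkers who
follow just them, the community is in equilibrium with
$w=k(1-\lceil k\rceil/n)$. For $k\ge2$, a uniform structure
obeys~\eqref{ceiling} at every degree: by Theorem~\ref{thm-ceiling} when
$d\ge k+\theta$, and by $w\le dk/(d+k)$ otherwise. As $n$ grows, requiring
equal degrees thus costs at least a fraction $r_p/(2r_p+r_c)$ of the welfare,
however many links are provided. This supports the conclusion of~\cite{zm}
against every equilibrium of every uniform structure.

The division into contributors and lurkers, on the other hand, does not
require celebrities. In the range of the equality statement of
Theorem~\ref{thm-ceiling}, a uniform community at the ceiling must divide in
this way, although every member has the same number of followers. Its
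producers then make up a fraction $r_p/(2r_p+r_c)$ of the community. What
unequal audiences add is that the number of producers can stay bounded.

\section{Conclusions}

For rational rates, we have determined the degrees at which a uniform
structure can be stable and efficient, and shown that recognizing such
structures is either elementary or NP-hard. For $k\ge2$, we have found the
best equilibrium consumption per member at every degree to within one unit.
Our bounds concern pure equilibria and optimize over the size of the
community. The optimum for a prescribed size, and the question whether the
recognition problem of Case~4 always belongs to NP, are left open.

\newpage
\noindent\textbf{\Large Appendices}
\appendix

\section{Proof of Theorem~\ref{thm-range}}\label{app-range}

We begin with three lemmas, which the later appendices also use. Define
\begin{equation}
 M_i=\sum_{j\in A(i):\,S_j>0}q_j\Bigl(1-\frac{\alpha_i}{S_j}\Bigr)\ge0 .
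\end{equation}

\begin{lemma}\label{lem-nash}
The rewards are continuous functions of the profile, and the following hold.

(a) If $\alpha_i<1$ is a best response, then $M_i\le\theta$. If in addition
$i$ is under-supplied, then $M_i=0$.

(b) Suppose that nobody is under-supplied, that $M_i\le\theta$ whenever
$\alpha_i<1$, and that every over-supplied member is a lurker or has at
least $\theta$ balanced followers. Then the profile is an equilibrium.
\end{lemma}

\begin{proof}
For $j\in A(i)$, the term $\alpha_iq_j$ is continuous where $S_j>0$ and lies
in $[0,S_j]$, so it is continuous everywhere.

Now vary only $x=\alpha_i$. As there are no loops, $S_i$, $D_j$ and
$T=S_j-x$ stay fixed. The term equals $\min(x,D_jx/(x+T))$ if $T>0$ and
$\min(x,D_j)$ if $T=0$. It is concave and nondecreasing. Its right derivative
is $1$ if $j$ is under-supplied. Otherwise its right derivative is
$q_j(1-x/S_j)$ if $S_j>0$, and $0$ if $S_j=0$. For $x>0$, its left derivative
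is $1$ if $j$ is balanced.

The term $\theta C_i/k$ is concave too. Its right derivative is $0$ if $i$ is
under-supplied and $-\theta$ otherwise. Its left derivative is $-\theta$ if
$i$ is over-supplied and $0$ otherwise.

At a best response $x<1$ the right derivative of $u_i$ is nonpositive, which
gives (a). Under the assumptions of (b), the right derivative is
$M_i-\theta\le0$ when $x<1$, and the left derivative is nonnegative when
$x>0$. By concavity, $x$ is a best response.
\end{proof}

\begin{lemma}\label{lem-eff}
Every profile on a uniform structure satisfies
\[
 \frac{dk}{d+k}-w=\frac1{n(d+k)}\sum_j
 \bigl[k(S_j-C_j)+d(D_j-C_j)\bigr].
\]
Hence $w\le dk/(d+k)$, with equality exactly when every member is balanced.
\end{lemma}

\begin{proof}
We have $\sum_jS_j=d\sum_i\alpha_i$, so $\sum_j(kS_j+dD_j)=ndk$.
\end{proof}

\begin{lemma}\label{lem-code}
If $s\ge\max(k,dk/(k+\theta))$, then the profile of an $s$-code is an
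equilibrium with $w=dk/(d+s)$.
\end{lemma}

\begin{proof}
Members of the code $P$ have $S_j=D_j=0$. Lurkers have $S_j=s\ge k=D_j$. Each
lurker is followed by $d-s$ lurkers, so $M_i=(d-s)k/s\le\theta$, and
Lemma~\ref{lem-nash}(b) applies. Counting the links that leave $P$ gives
$d|P|=s(n-|P|)$. So a fraction $d/(d+s)$ of the members are lurkers, and each
consumes $k$.
\end{proof}

\subsection*{Proof of Case 1 and Case 2}

Under equal sharing everybody is balanced and $M_i=d-1$. By
Lemma~\ref{lem-nash}, this profile is an equilibrium if and only if
$d\le\theta+1$. This gives Case~1.

Suppose that $d>\theta+1$ and that $\alpha$ is an efficient equilibrium. Let
$H$ be the $0/1$ matrix with $H\alpha=S$. By Lemma~\ref{lem-eff},
$(H+kI)\alpha=k\mathbf 1$. Equal sharing is a different solution of this
system, so $-k$ is an eigenvalue of $H$. A rational eigenvalue of an integer
matrix is an integer, and all eigenvalues of $H$ have modulus at most $d$.
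Thus $k$ is an integer with $1\le k\le d$.

It remains to show $d\le k+\theta$. Let $U=\{i:\alpha_i<1\}$, which is
nonempty since $w>0$. Members outside $U$ have $S_j=0$. Members of $U$ have
$0<S_j\le k$ and $q_j=1$. If $j\in U$ follows $p_j$ full-time producers, then
$p_j\le S_j\le k$. Exchanging the order of summation gives
\begin{align*}
 \theta|U|\ge\sum_{i\in U}M_i
 &=\sum_{j\in U}\Bigl(d-p_j-\frac{S_j-p_j}{S_j}\Bigr)\\
 &\ge\sum_{j\in U}\Bigl(d-1-p_j\Bigl(1-\frac1k\Bigr)\Bigr)\ge(d-k)|U|.
\end{align*}
This proves Case~2.

\subsection*{Proof of Case 3 and Case 4}

Let $d=k>\theta+1$. One side of a bipartite structure is a $k$-code, so
Lemma~\ref{lem-code} gives an efficient equilibrium. Conversely, given an
efficient equilibrium, put $y_i=\alpha_i-\frac12$. Then $Hy=-dy$, and
\[
 \sum_{i\to j}(y_i+y_j)^2=2d\,y^{\mathsf T}y+2y^{\mathsf T}Hy=0.
\]
So $y_j=-y_i$ on every link. On a component that is not bipartite this
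forces $y=0$, and then $M_i=d-1>\theta$. This contradiction proves Case~3.

In Case~4, Lemma~\ref{lem-code} applies with $s=k$, and $B(d,k)$ is an
example. The complete graph on $d+1$ members has only the eigenvalues $d$ and
$-1$. Since $k\ge d-\theta>1$, it is not stable and efficient. \qed

\section{Proof of Theorem~\ref{thm-hard}}\label{app-hard}

Put $h=\lceil d-\theta\rceil$. Condition~\eqref{window} gives
$2\le h\le k<d$.

We use the following form of the PCP theorem~\cite{feige}. Consider CNF
formulas with three distinct variables in each clause and five occurrences of
each variable. For some $\delta>0$, it is NP-hard to distinguish satisfiable
formulas from those in which every assignment violates at least a fraction
$3\delta$ of the clauses.

Let $R$ be the constraint that exactly one of three literals is
true~\cite{schaefer}. As is standard, replace each clause
$\ell_1\vee\ell_2\vee\ell_3$ by
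\[
 R(\neg\ell_1,v_1,v_2),\qquad R(\ell_2,v_2,v_3),\qquad R(\neg\ell_3,v_3,v_4),
\]
with four new variables. These can be chosen to satisfy all three
constraints exactly when the clause is true. We obtain $m$ constraints, each
on three distinct variables, with each variable in at most five constraints.
It is NP-hard to tell whether all of them can be satisfied or every
assignment violates at least $\delta m$.

\subsection*{Splices and Probes}

To \emph{splice} the links $i\to j$ and $i'\to j'$ is to replace them by
$i\to j'$ and $i'\to j$. This preserves all degrees. A \emph{probe} is a copy
of $B(d,k)$ in which exactly one link $z_0\to j_0$, with $z_0\in Z$, has been
spliced with an outside link $c\to c'$.

\begin{lemma}\label{lem-probe}
If all members of a probe are balanced and play best responses, then
$\alpha=1$ on its set $P$, $\alpha=0$ on its set $Z$, and $\alpha_c=0$.
\end{lemma}

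\begin{proof}
Let $\Sigma$ be the total production of the probe, and let
$e=\alpha_c-\alpha_{z_0}$. In the original block, $j$ follows everyone except
a set $T(j)$ of $k$ members. Here $T(j)=P$ for $j\in P$, and
$T(j)=\{j,\dots,j+k-1\}$ for $j\in Z$. Balance at $j$ reads
\[
 \Sigma-k+e\cdot\mathbf 1[j=j_0]=\sum_{i\in T(j)}\alpha_i-k\alpha_j .
\]
The right side sums to zero over $P$, and also over $Z$. The set that does not
contain $j_0$ gives $\Sigma=k$, and the other then gives $e=0$. So each
$\alpha_j$ is the average of $\alpha$ over $T(j)$. Hence $\alpha$ has a
constant value $p$ on $P$. It also has a constant value $\zeta$ on $Z$, since
$k\ge2$ and a maximum at $j$ forces a maximum at $j+1$. Moreover
$kp+d\zeta=k$, so $\zeta<1$.

Suppose that $p<1$. Choose a member $i\ne z_0$ of the probe with
$\alpha_i=\min(p,\zeta)$. All her followers $j$ lie in the probe, and they
have $S_j>0$, $q_j=1$ and $S_j\ge d\alpha_i$. Thus $M_i\ge d-1>\theta$,
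contrary to Lemma~\ref{lem-nash}(a). So $p=1$, and $\alpha_c=\zeta=0$.
\end{proof}

\subsection*{The Construction}

We say that a member has $r$ \emph{neighbours} in a class if she follows $r$
of its members and is followed by $r$ of its members. Within a class of size
greater than $r$, this is arranged by having each member follow the next $r$
in a cyclic order. Between classes of sizes $n_1,n_2$, neighbour counts
$d_1,d_2$ can be arranged whenever $n_1d_1=n_2d_2$ and $d_1\le n_2$. To do so,
give the members of the first class consecutive cyclic runs of $d_1$ members
of the second, with links in both directions. All the counts below meet these
conditions.

\emph{Constraint gadgets.} For each constraint take the following classes,
where $\ell$ ranges over its three literals. Classes of size zero are omitted.
\begin{center}
\small
\begin{tabular}{lll}
Class & Size & Neighbours of each member\\ \hline
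$X_\ell$ & $kd$ & $k-1$ in $Y_\ell$, one in each other $X$ class,
 $d-k-1$ in $Z^+$\\
$Y_\ell$ & $(k-1)d$ & $k$ in $X_\ell$, $d-k$ in $Z^-$\\
$Z^+$ & $kd(d-k-1)$ & one in each $X$ class, $k-1$ in $P^+$, $d-k-2$ in $Z^+$\\
$Z^-$ & $(k-1)d(d-k)$ & one in each $Y$ class, $k-2$ in $P^-$, $d-k-1$ in $Z^-$\\
$P^+$ & $k(k-1)(d-k-1)$ & $d$ in $Z^+$\\
$P^-$ & $(k-1)(k-2)(d-k)$ & $d$ in $Z^-$
\end{tabular}
\end{center}
Members of $X_\ell$ carry the label $\ell$, and members of $Y_\ell$ carry the
label $\neg\ell$. The table shows that, if exactly one of the three literals
is true, then $P^+$, $P^-$ and the members with true labels form a $k$-code.

\emph{Variable gadgets.} For a variable $v$, let $L$ be the number of members
of constraint gadgets labelled $v$ or $\neg v$. It is a positive multiple of
$d$, and at most $5(2k-1)d$. For $t\in\mathbb Z_L$, take a member $x_t$
labelled $v$ and a member $\bar x_t$ labelled $\neg v$. Let $x_t$ follow
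$\bar x_t,\dots,\bar x_{t+k-1}$, and let $\bar x_t$ follow
$x_t,\dots,x_{t+k-1}$.

For each $t$, add $d-k$ \emph{checkers}, each linked in both directions with
$x_t$ and with $\bar x_t$. Add $L(d-k)(k-1)/d$ \emph{suppliers}. Give each
supplier $d$ neighbours among the checkers. Give each checker $k-1$ neighbours
among the suppliers and $d-k-1$ among the checkers. For either value of $v$,
the suppliers and the members with true labels form a $k$-code.

\emph{Connections.} All gadgets are uniform of degree $d$. We join them by
three kinds of splices.
\begin{enumerate}
\item Give each labelled member $i$ of a constraint gadget her own index $t$
in the gadget of her variable. Choose a link from $i$ to a member of her
constraint gadget with the opposite label. Splice it with whichever of
$x_t\to\bar x_t$ and $\bar x_t\to x_t$ has a tail with the same label as $i$.
\item For each checker, splice one of her links to suppliers with a link from
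$Z$ to $P$ in a new copy of $B(d,k)$.
\item For each checker, splice $k-h$ of her remaining $k-2$ links to
suppliers, each with a link from $Z$ to $Z$ in a new copy of $B(d,k)$.
\end{enumerate}
No link is used twice, and no loop or repeated link arises. The result is a
uniform structure of degree $d$, built in polynomial time. It has $n\le Km$
members, where $K$ depends only on $k$ and $d$.

\subsection*{The Satisfiable Case}

Given a satisfying assignment, take the code profile in every gadget and every
block. Each splice exchanges two tails with the same production, so everybody
stays balanced. Splices of the first two kinds also preserve each member's
number of full-time followers. Those of the third kind lower this number from
$k$ to $h$ for checkers, and lower it for nobody else. Hence every lurker has
$M_i\le d-h\le\theta$. By Lemmas~\ref{lem-nash} and~\ref{lem-eff}, the profile
is an efficient equilibrium.

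\subsection*{The Unsatisfiable Case}

The \emph{region} of a constraint consists of its gadget, the gadgets of its
three variables, and their probes.

\begin{lemma}\label{lem-region}
Suppose that all members of a region are balanced and play best responses.
Then the productions of the members $x_0$ in its three variable gadgets lie in
$\{0,1\}$ and satisfy the constraint.
\end{lemma}

\begin{proof}
Consider one of the variable gadgets. By Lemma~\ref{lem-probe}, its checkers
are lurkers, as are the members of the sets $Z$ of its probes. Its suppliers
therefore have supply zero, and by balance they are full-time producers.
Balance at the checkers now gives $\alpha_{x_t}+\alpha_{\bar x_t}=1$.

Put $y_t=\alpha_{x_t}$. For each $t$, one of $x_t,\bar x_t$ has kept all her
incoming links. Whichever it is, her balance equation says
$ky_t=y_t+\dots+y_{t+k-1}$. Since $k\ge2$, all $y_t$ have a common value $y$.

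A checker is followed by $x_t$, by $\bar x_t$, by $h-1$ full-time producers,
and otherwise by lurkers. All of them are in the region. If $0<y<1$, she has
$M_i=d-h+1>\theta$, which is impossible. So $y\in\{0,1\}$, and we take $y$ as
the value of the variable.

For each $t$, the other one of $x_t,\bar x_t$ now follows a member $i$ of a
constraint gadget in place of a member with the same label. Her balance
equation forces $\alpha_i$ to equal the truth value of that label. Hence every
labelled member of the region produces the truth value of her label.

Identify literals with their truth values. A member of $Y_\ell$ has demand
$k\ell$, and receives $k\ell$ from members labelled $\ell$. So the members of
$Z^-$ whom she follows are lurkers. Every member of $Z^-$ has such a follower,
so all of them are lurkers, and all members of $P^-$ are full-time producers.
Balance at a member of $Z^-$ finally gives $(3-\sum\ell)+(k-2)=k$. Thus exactly
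one of the three literals is true.
\end{proof}

We pass to a constant gap by compactness. The supplies, demands and rewards of
the members of a region depend only on the members within undirected distance
two of it. This neighbourhood has bounded size. So, with the roles of the
members of the region marked, it has one of finitely many forms.

Fix a form, and consider the profiles on the neighbourhood with two properties.
First, all members of the region play best responses. Second, the three
productions $\alpha_{x_0}$ are coordinatewise within $\frac12$ of an assignment
that violates the constraint. Since rewards are continuous, these profiles form
a compact set. By Lemma~\ref{lem-region}, the continuous function
\begin{equation}\label{imbalance}
 \sum_{j\text{ in the region}}|S_j-D_j|
\end{equation}
has no zero on this set. It is therefore at least some $\varepsilon_0>0$ there,
and one $\varepsilon_0$ serves for all forms.

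Now suppose that every assignment violates at least $\delta m$ constraints,
and take any equilibrium. Round $\alpha_{x_0}$ in each variable gadget to get an
assignment. For each violated constraint, \eqref{imbalance} is at least
$\varepsilon_0$. Each member lies in at most five regions, so
Lemma~\ref{lem-eff} gives
\[
 \frac{dk}{d+k}-w\ \ge\ \frac{k}{n(d+k)}\cdot\frac{\delta m\varepsilon_0}{5}
 \ \ge\ \frac{k\delta\varepsilon_0}{5K(d+k)} .
\]
Taking the last quantity as $\varepsilon$ proves the theorem. \qed

\medskip
\noindent\emph{Remark.} Keep the graph and $\theta$, and replace the rate ratio
by $k'\in[k-1,k]$. In the satisfiable case, the same profile is an equilibrium
by Lemma~\ref{lem-nash}(b), with $w=dk'/(d+k)$. In the unsatisfiable case, treat
$k'$ as one more coordinate in the compactness argument, and add $k-k'$
to~\eqref{imbalance}. For all $k'$ close enough to $k$, this gives
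$w\le dk/(d+k)-\varepsilon'$ with a fixed $\varepsilon'>0$. A constant gap
therefore persists on an interval of values of $k'$ ending at $k$.

\section{Proof of Theorem~\ref{thm-ceiling}}\label{app-ceiling}

Put $s=dk/(k+\theta)$, which need not be an integer. Then $s<d$, the bound to be
proved is $w\le dk/(d+s)$, and the assumption $d\ge2+\theta/k$ is equivalent to
\begin{equation}\label{sd}
 s(d-1)\ge d .
\end{equation}
Fix an equilibrium, and write
\[
 z_j=1-\alpha_j,\qquad c_j=C_j/k\le z_j,\qquad
 R_j=\sum_{i\in F(j)}\alpha_i(1-\alpha_i)\le S_j .
\]

\subsection*{The Upper Bound}

By Lemma~\ref{lem-nash}(a), $z_iM_i\le\theta c_i$ for every $i$. Indeed, the
left side is zero if $i$ is under-supplied or a full-time producer, and
otherwise $z_i=c_i$. Summing over $i$ and exchanging the order of summation
gives
\[
 \sum_{j:\,S_j>0}\frac{kc_j}{S_j}\Bigl(d-S_j-\frac{R_j}{S_j}\Bigr)
 \le\theta\sum_jc_j .
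\]
Since $1+\theta/k=d/s$, this is equivalent to $\sum_jE_j\le0$, where
\[
 E_j=c_j\Bigl(\frac{s^2}{S_j}-\frac{s^2R_j}{dS_j^2}-s\Bigr)
 \quad\text{if }S_j>0,\qquad E_j=0\quad\text{if }S_j=0 .
\]
Define
\[
 \Phi_j=\bigl[S_j+dz_j-(d+s)c_j\bigr]+E_j
 +s\Bigl[\frac{R_j}{d}-z_j(1-z_j)\Bigr].
\]
Every member has $d$ followers. So the first bracket sums to $dn-(d+s)nw/k$,
and the last sums to zero. Hence
\begin{equation}\label{sumphi}
 \sum_j\Phi_j\le dn-(d+s)\frac{nw}{k},
\end{equation}
and it suffices to show that each $\Phi_j$ is nonnegative.

We drop the index $j$. If $S=0$, then $c=R=0$ and $\Phi\ge(d-s)z\ge0$. If $S>0$,
put $t=S/s$ and $\lambda=R/S\in[0,1]$. Using $z(1-z)\le c(1-c)+(z-c)$, we get
\begin{equation}\label{amgm}
 \Phi\ge(d-s)(z-c)+s\left[t\Bigl(1+\frac{\lambda s}{d}\Bigr)+c^2
 +\frac ct\Bigl(1-\frac\lambda d\Bigr)-3c\right].
\end{equation}
The first three terms in the square brackets are nonnegative. By~\eqref{sd},
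their product is
\begin{equation}\label{product}
 c^3\Bigl(1+\frac{\lambda}{d^2}\,(sd-d-\lambda s)\Bigr)\ge c^3 .
\end{equation}
By the inequality of arithmetic and geometric means, their sum is at least
$3c$. So $\Phi\ge0$, which proves~\eqref{ceiling}.

\subsection*{The Case of Equality}

Suppose that $d>2+\theta/k$, so that~\eqref{sd} is strict, and that
$w=dk/(d+s)$. By~\eqref{sumphi}, every $\Phi_j$ is zero, and $\sum_jE_j=0$.

If $S_j=0$, then $z_j=0$. If $S_j>0$, the square bracket in~\eqref{amgm}
vanishes. As $t>0$, this requires $c>0$. Equality in~\eqref{product} then gives
$\lambda=0$, and equality of the means gives $t=c^2=c/t$. Hence $t=c=1$, which
means $\alpha_j=0$ and $S_j=s\ge C_j=k$.

Thus every member is either a full-time producer who follows no producer, or a
lurker who follows exactly $s$ full-time producers. Moreover, $\sum_jE_j=0$
forces $M_i=\theta$ for every lurker. Each lurker among her followers
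contributes $k/s$ to $M_i$, so there are $\theta s/k=d-s$ of them. Her other $s$
followers are producers. The producers therefore form an $s$-code. The converse
is Lemma~\ref{lem-code}. \qed

\section{Proof of Theorem~\ref{thm-phase}}\label{app-phase}

If $d\le\theta$, equal sharing is an equilibrium and $w^*(d)=f(d)$. Two ranges
remain.

\subsection*{The Range $d\ge k$}

Here $f(d)=dk/(d+s_0)$, where $s_0=\max(k,dk/(k+\theta))\le d$. If
$d\le k+\theta$, the bound $w^*(d)\le f(d)$ is Lemma~\ref{lem-eff}. Otherwise
$d>k+\theta\ge2+\theta/k$, and it is Theorem~\ref{thm-ceiling}.

For the lower bound, apply Lemma~\ref{lem-code} to $B(d,s)$ with
$s=\lceil s_0\rceil$. The loss from rounding is
\[
 \frac{dk}{d+s_0}-\frac{dk}{d+s}\le\frac{dk}{(d+k)^2}\le\frac14 .
\]

\subsection*{The Lower Bound for $\theta<d<k$}

For $0\le b\le\theta$, define
\[
 g(b)=\frac{d^2k}{(2d-b)(k+b)}\le d .
\]
We have $g(0)=d/2$, and $g(\theta)>g(0)$ exactly when $d<(k+\theta)/2$. So
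$f(d)=\max(g(0),g(\theta))$ in this range.

For an integer $b\in[0,\theta]$, take the block $B(d,d-b)$. Set $\alpha=1$ on $P$
and $\alpha=1-d/(k+b)$ on $Z$. Members of $Z$ have supply and demand $dk/(k+b)$.
Members of $P$ have demand zero, so $M_i\le b\le\theta$ for $i\in Z$. Each member
of $P$ has $d>\theta$ balanced followers. By Lemma~\ref{lem-nash}(b) this is an
equilibrium. The block has $2d-b$ members, so $w=g(b)$.

On $[0,\theta]$ we have $g'(b)\le g(b)/(2d-b)\le1$. The choices $b=0$ and
$b=\lfloor\theta\rfloor$ therefore give $w^*(d)\ge f(d)-1$.

\subsection*{The Upper Bound for $\theta<d<k$}

Fix an equilibrium, and write $\langle\cdot\rangle$ for the average over
members. Put $\tau=\theta/d<1$ and $z_i=1-\alpha_i$. Define
\[
 a_i=\frac1d\sum_{j\in A(i)}q_j,\qquad \hat a_i=\min(a_i,\tau),\qquad
 y_j=\frac1d\sum_{i\in F(j)}z_i=1-\frac{S_j}{d},
\]
and let $Q=\langle q\rangle$, $\mu=\langle q\hat a\rangle$ and
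$e=\langle qy\rangle=\langle za\rangle$.

Let $\sigma_i=\frac1d\sum_{j\in A(i):\,S_j>0}q_j\alpha_i/S_j$. Then
$M_i=d(a_i-\sigma_i)$ and $\langle\sigma\rangle=Q/d\le1/d$. If $q_i>0$, then
$\alpha_i<1$, and Lemma~\ref{lem-nash}(a) gives $a_i\le\hat a_i+\sigma_i$. Hence
$\langle qa\rangle\le\mu+1/d$. Averaging $q_i+q_j\le1+q_iq_j$ over all links gives
$2Q\le1+\langle qa\rangle$. Together with $\hat a_i\le\tau$, this yields
\begin{equation}\label{triangle}
 2Q-\mu\le1+\frac1d,\qquad 0\le\mu\le\tau Q .
\end{equation}

Next, $C_j=dq_j(1-y_j)$, so $w=d(Q-e)$. Since $z_j\ge C_j/k$,
\[
 e\ \ge\ \langle z\hat a\rangle\ \ge\ \frac dk\bigl\langle q(1-y)\hat a\bigr\rangle
 \ \ge\ \frac dk(\mu-\tau e).
\]
Thus $e\ge d\mu/(k+\theta)$, and
\begin{equation}\label{linear}
 w\le d\Bigl(Q-\frac{d\mu}{k+\theta}\Bigr).
\end{equation}
The pairs $(Q,\mu)$ that satisfy~\eqref{triangle} form a triangle. Its vertices
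are $1+1/d$ times the points
\[
 (0,0),\qquad \Bigl(\frac12,0\Bigr),\qquad
 \Bigl(\frac1{2-\tau},\frac{\tau}{2-\tau}\Bigr).
\]
At these three points, the linear function on the right of~\eqref{linear} takes
the values $0$, $g(0)$ and $g(\theta)$. Since $f(d)\le d$, we conclude that
$w\le(1+1/d)f(d)\le f(d)+1$. \qed

\end{document}
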